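# When Is Code Bloat Unavoidable? A Trichotomy for Genetic Programming with Real Constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

Amil et al. showed that Genetic Programming (GP) can be universally consistent without code bloat when programs of bounded complexity have finite VC-dimension. We determine when any algorithm can achieve this. We study classification by trees with real constants. The function set is finite and contains arithmetic, protected division and comparison, and its other primitives satisfy a mild continuity condition. Universal consistency without bloat is possible in every input dimension if and only if every tree shape is a universal Glivenko-Cantelli class, and a data-dependent parsimony pressure then suffices. Otherwise, one fixed shape defeats all consistent algorithms. For almost every value of its constants, there is a noise-free problem that it solves exactly and on which the algorithm infinitely often returns programs of size at least the input dimension minus a constant. This problem is discrete and depends on the algorithm. For Koza's function set, the shape is the six-node tree $\sin(x_2/(x_1-a))$. We also prove that problems with an optimal program admit a common convergence rate, in every finite dimension, if and only if every shape has finite VC-dimension. Function sets thus fall into three types, all of which occur.

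**Key words:** Statistical learning theory; Code bloat; Universal consistency; Glivenko-Cantelli classes.

## 1 Introduction

This paper asks which function sets allow a GP system to have two properties at once. The first is Universal Consistency (UC): the error of the returned program tends to the best possible error, whatever the distribution of the examples. The second is the absence of code bloat: if a short optimal program exists, the returned programs are eventually no longer than it.

Section 2 gives the definitions and the main theorem. Section 3 proves its positive part, and Section 4 proves lower bounds for all algorithms. Section 5 treats usual function sets and programs with loops, and Section 6 concludes. The results that we quote are gathered in Appendix A.

### 1.1 Code Bloat and Learning Theory

The closest work is that of Amil, Bredeche, Gagné, Gelly, Schoenauer and Teytaud [1]. For complexity levels of finite VC-dimension, they obtain UC without bloat from a size limit and a penalty. They also show that three particular methods bloat: a size limit alone, hold-out, and cross-validation. Finally, they show that programs with unbounded running time admit no convergence rate. Recent work gives generalization bounds for expression trees [11, 15] and compares model selection criteria for them [16].

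These results leave open whether a better criterion could always avoid bloat. The question matters for standard GP. Koza's function set for symbolic regression [13] contains the sine, and $\sin(\omega x)$ has infinite VC-dimension.

We use several earlier ideas.

- Rademacher penalties are due to Koltchinskii [12] and to Bartlett, Boucheron and Lugosi [2].
- The link between failure of uniform convergence and almost sure shattering is due to Talagrand [17]. We use a theorem of van Handel [9].
- Alternating between two hypotheses to defeat a learner goes back to Gold [8]. It is familiar in almost sure testing [4, 6].
- Our construction of slow rates follows the pattern of [5, 3].

The new step is to show that one division turns *any* failure of uniform convergence into an obstruction present near *every* value of the constants of a single tree.

### 1.2 Structural and Functional Bloat

We use the distinction made in [1]. Bloat is *structural* when bounded programs cannot approach the optimal error, so that accuracy requires growth. It is *functional* when programs grow although a short optimal program exists. All the bloat exhibited here is functional, and the short program has error exactly zero.

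Infinite VC-dimension alone does not force functional bloat. For instance, $\sin(\omega x)$ is a countable union of simple families, obtained by bounding $|\omega|$, and a learner can examine these in turn. The tree $\sin(x_2/(x_1-a))$ behaves differently. Every interval of values of $a$ produces arbitrarily high frequencies on suitable inputs.

### 1.3 Results Overview

For the function sets of Definition 2.1, Theorem 2.4 gives the following classification. "Yes" means yes in every finite dimension. "No" means no in all sufficiently large dimensions, for every algorithm. Rates refer to problems that have an optimal program.

| Type | Tree shapes | Convergence rate | UC without bloat |
|---|---|---|---|
| I | all have finite VC-dimension | yes | yes |
| II | all are Glivenko-Cantelli, some have infinite VC-dimension | no | yes |
| III | some are not Glivenko-Cantelli | no | no |

The hypothesis of [1] is therefore exactly the right one for rates, and it is stronger than needed for bloat. Arithmetic with exponentials and logarithms is of type I. Adding the sine or the floor gives type III. In type III, the forced size is at least the input dimension minus a constant. It is unbounded when there are infinitely many input variables.

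## 2 Programs and Function Sets

**Definition 2.1 (Programs and templates).** *A* function set *$\Phi$ is a finite set of Borel functions of finitely many real arguments. The* base set *is $\mathcal B=\{+,-,\times,\%,\mathrm{iflt}\}$. Here $t_1\%t_2$ equals $t_1/t_2$ if $t_2\ne0$ and $1$ otherwise, and $\mathrm{iflt}(t_1,t_2,t_3,t_4)$ equals $t_3$ if $t_1<t_2$ and $t_4$ otherwise.*

*We call $\Phi$* regular *if it contains $\mathcal B$ and each of its other primitives is*

- *continuous, or*
- *unary and right-continuous outside a finite set, or*
- *unary and left-continuous outside a finite set.*

*A* program *$P$ is a finite tree over $\Phi$ whose leaves are input variables or real constants. Its size $|P|$ is its number of nodes. Its classifier is $\bar P(x)=1$ if $P(x)>0$, and $\bar P(x)=0$ otherwise.*

*A* template *(or shape) $T$ may also have parameters at its leaves, and a parameter may occur several times. Giving the parameters a value $\theta\in\mathbb R^p$ yields the* instance *$T_\theta$.*

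The set $\mathcal B$ is the function set of the experiments in [1]. Inputs lie in $\mathbb R^d$, with $1\le d\le\infty$. For $d=\infty$, an input is a sequence and each program reads finitely many of its terms.

**Definition 2.2 (Problems and algorithms).** *A* problem *is a probability $\mu$ on $\mathbb R^d\times\{0,1\}$. We write $L(P)=L_\mu(P)=\Pr(\bar P(x)\ne y)$. We write $\hat L$ for the error on $n$ independent examples, and $L^*$ for the Bayes error. A program is* optimal *if $L(P)=L^*$. It* solves *the problem if $L(P)=0$, and the problem is then* solvable.

*An* algorithm *maps $n$ examples measurably to a program $P_n$, possibly at random. It is*

- UC *if $L(P_n)\to L^*$ almost surely on every problem;*
- consistent on solvable problems *if $L(P_n)\to0$ in probability on every solvable problem;*
- bloat-free *if, on every problem with an optimal program $P^*$, almost surely $|P_n|\le|P^*|$ for all large $n$.*

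Finite unions of boxes can be programmed with iflt. Hence $\inf_PL(P)=L^*$ on every problem.

**Definition 2.3 (Types).** *A class $\mathcal G$ of programs is* Glivenko-Cantelli (GC) *if $\sup_{P\in\mathcal G}|\hat L(P)-L(P)|\to0$ almost surely on every problem. We identify a template with its class of instances. A function set is of*

- type I *if every template has finite VC-dimension;*
- type II *if every template is GC and some template has infinite VC-dimension;*
- type III *if some template is not GC.*

Finite VC-dimension implies GC, so the three types form a partition.

Let $u(d)$ be the least $m$ such that $\inf_{|P|\le m}L(P)=0$ on every solvable problem on $\mathbb R^d$, with $u(d)=\infty$ if there is no such $m$. This is the size needed when nothing is known about the target. The parity of $k$ uniform bits is solvable over $\mathcal B$, and a program that omits one of the bits has error $1/2$. Therefore
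$$u(d)\ge d\qquad(1\le d\le\infty).$$

**Theorem 2.4 (Trichotomy).** *Let $\Phi$ be regular.*

1. *In types I and II, there is a UC and bloat-free algorithm for every $d\le\infty$. In type I with $d<\infty$, it can be chosen so that $E\,L(P_n)-L^*=O(\sqrt{\log n/n})$ on every problem with an optimal program.*
2. *In types II and III, there is a template $Q$, with $r$ inputs, that has the following property. For every $d\ge r$, every algorithm and every sequence $a_n\to0$, some problem solved by an instance of $Q$ has $E\,L(P_n)\ge a_n$ for infinitely many $n$.*
3. *In type III, there is a template $Q$, with $r$ inputs, that has the following property. Let $r<d\le\infty$, and consider any algorithm that is consistent on solvable problems. For Lebesgue-almost every $\theta$, there is a problem solved by $Q_\theta$ on which, almost surely,*
$$\limsup_{n\to\infty}|P_n|\ \ge\ u(d-r)\ \ge\ d-r .$$

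*Each of the three types occurs.*

**Interpretation.** The size of $Q$ does not depend on $d$. In type III, a tiny exact solution thus gives no better guarantee on size than an arbitrary target in $r$ fewer variables. The lower bounds make no assumption on the fitness, the search method or the computation time.

Part 1 is proved in Section 3, and parts 2 and 3 in Section 4. Examples of the three types are given in Section 5. We begin with two lemmas.

**Lemma 2.5 (Open sets of constants).** *Let $\Phi$ be regular. For every template $T$ there is a template $T^\sharp$, with the same inputs, that has the following property. For every $\theta$ and every finite set $V$ of inputs, the set of $c$ such that $\bar T^\sharp_c=\bar T_\theta$ on $V$ has nonempty interior.*

**Interpretation.** A few extra nodes remove any need for exactly tuned constants. This is the only place where the continuity conditions are used.

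**Proof.** We first give each primitive $f$ a template $f^\sharp(t;\gamma)$ with the following property. For any finite set of argument tuples and any $\epsilon>0$, there is a $\gamma^\circ$ such that, for each tuple $t$ of the set,
$$|f^\sharp(t';\gamma)-f(t)|<\epsilon\quad\text{for all }(t',\gamma)\text{ near }(t,\gamma^\circ).$$

- If $f$ is continuous, take $f^\sharp=f$.
- For iflt, take $\mathrm{iflt}(t_1+\gamma,t_2,t_3,t_4)$. Choose $\gamma^\circ>0$ below all the positive differences $t_2-t_1$.
- For $\%$, return $1$ if $|t_2|<\gamma$, and $t_1\%t_2$ otherwise. Choose $\gamma^\circ>0$ below all the nonzero values $|t_2|$.
- Suppose that $f$ is right-continuous outside a finite set $E$. Return $f(t_0)$ for the first $t_0\in E$ with $|t-t_0|<\gamma$, and $f(t+\gamma)$ if there is none. Choose $\gamma^\circ>0$ so that distinct points among $E$ and the given arguments are more than $2\gamma^\circ$ apart, and so that $|f-f(t)|<\epsilon$ on $[t,t+2\gamma^\circ]$ for each given $t\notin E$.
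- In the left-continuous case, do the same with $f(t-\gamma)$.

All these tests can be written over $\mathcal B$.

Now build $T'$ from $T$. Give every constant or parameter leaf its own new parameter, and replace every primitive $f$ by $f^\sharp$ with its own parameter $\gamma$. When $f^\sharp$ repeats an argument, the copies share their parameters.

We claim that for any $\theta$, $V$ and $\epsilon$, we have $|T'-T_\theta|<\epsilon$ on $V$ throughout a nonempty open set of parameters. This is clear at the leaves. At a node, choose $\gamma^\circ$ for the argument tuples that occur on $V$. Apply the claim to the subtrees with a small enough tolerance, and take the product of the resulting open sets with a small interval around $\gamma^\circ$.

Finally, set $T^\sharp=T'-\eta$, with a new parameter $\eta$. Take $\eta$ near a positive number smaller than all positive values of $T_\theta$ on $V$, and take $\epsilon$ small. ■

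A sequence of classifiers $f_1,f_2,\dots$ is *independent* if every infinite binary sequence equals $(f_j(x))_j$ for some $x$.

**Lemma 2.6 (Criterion for type III).** *For a regular function set, the following are equivalent:*

- *(a) it is of type III;*
- *(b) some template has a sequence of instances whose classifiers are independent;*
- *(c) there are a template $T$ and a probability $\nu$ on its inputs such that, for every $N$, $T$ shatters $\nu^N$-almost every $N$-tuple.*

**Proof.** (a) ⇒ (b). Suppose that $T$ is not GC. Let $\mathcal C$ be the countable family of classifiers of $T^\sharp$ with rational parameters, and assume that it contains no independent sequence.

Fix a problem and $\epsilon>0$. By Theorem A.2, finitely many $\epsilon$-brackets $[f^-,f^+]$ cover $\mathcal C$. Their union is closed for pointwise convergence, so by Lemma 2.5 it contains every $\bar T_\theta$. The error indicator of a classifier in $[f^-,f^+]$ lies between
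$$y(1-f^+)+(1-y)f^-\quad\text{and}\quad y(1-f^-)+(1-y)f^+ ,$$
and the expectations of these two functions differ by at most $\epsilon$. The law of large numbers gives $\limsup_n\sup_\theta|\hat L(T_\theta)-L(T_\theta)|\le\epsilon$ almost surely. So $T$ is GC, a contradiction.

(b) ⇒ (c). The map $x\mapsto(f_j(x))_j$ is a Borel surjection onto $\{0,1\}^{\mathbb N}$. It has a universally measurable right inverse [10, Theorem 18.1]. Let $\nu$ be the image of the fair coin measure under this inverse. For $x_1,\dots,x_N$ drawn from $\nu$, the vectors $(f_j(x_i))_{i\le N}$, $j\ge1$, are independent and uniform on $\{0,1\}^N$. Almost surely, all labellings occur.

(c) ⇒ (a). Draw $x$ from $\nu$ and let $y$ be an independent fair bit. Every instance has $L=1/2$, whereas almost surely some instance has $\hat L=0$. ■

## 3 Universal Consistency without Bloat

The arguments of this section adapt standard Rademacher penalization [2, 12]. Theorem A.1 attaches to a class $\mathcal G$ a positive number $w_n(\mathcal G)$ computed from the sample. It bounds $\sup_{\mathcal G}|\hat L-L|$ with probability at least $1-n^{-3}$, and it tends to $0$ almost surely if $\mathcal G$ is GC.

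We use at most $n$ classes at sample size $n$. By the Borel-Cantelli lemma, almost surely all the bounds hold for all large $n$.

**Theorem 3.1 (Parsimony pressure suffices).** *Let $\Phi\supseteq\mathcal B$ be of type I or II, and let $d<\infty$. Let $\mathcal F_k$ be the set of programs of size at most $k$, and put $w_k=w_n(\mathcal F_k)$ and $W_k=3(w_1+\dots+w_k)$. Let $P_n$ minimize*
$$\hat L(P)+W_{|P|}$$
*over $\mathcal F_n$. This algorithm is UC and bloat-free. In type I, $E\,L(P_n)-L^*=O(\sqrt{\log n/n})$ on every problem with an optimal program.*

**Interpretation.** The method of [1], a size limit together with a penalty, remains sufficient once the penalty is measured on the data.

**Proof.** Each $\mathcal F_k$ is a finite union of templates, so it is GC. The numbers $w_k$ are nondecreasing in $k$.

Put $L_m=\inf_{\mathcal F_m}L$ and $k=|P_n|$. When the $n$ bounds hold, we have for every $m\le n$
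$$L(P_n)+W_k-w_k\ \le\ L_m+W_m+w_m. \tag{1}$$
Hence $L(P_n)\le L_m+(3m+1)w_m$. Since $w_m\to0$ for fixed $m$, and $L_m\to L^*$, the algorithm is UC.

Suppose that $L_m=L^*$. If $k>m$, then $W_k-w_k\ge W_m+2w_k>W_m+w_m$, which contradicts (1). So $k\le m$.

In type I, $w_m=O(\sqrt{\log n/n})$, and the bounds fail with probability at most $n^{-2}$. This gives the rate. ■

**Theorem 3.2 (Countable unions).** *Let $\mathcal G_1,\mathcal G_2,\dots$ be nonempty, Borel-parametrized GC classes, the programs of $\mathcal G_j$ having size $k_j$. Assume that the infimum of $L$ over their union is $L^*$ on every problem. Then there is a UC algorithm with outputs in this union such that, whenever $\mathcal G_j$ contains an optimal program, almost surely $|P_n|\le k_j$ for all large $n$.*

**Proof.** For $j\le n$, put $w_j=w_n(\mathcal G_j)$ and $\ell_j=\min_{\mathcal G_j}\hat L$. Put $M=\min_{j\le n}(\ell_j+w_j)$. Call $j$ *eligible* if
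$$\ell_j+w_j\le M+\min(2w_j,1/j).$$
An index attaining $M$ is eligible. Choose an eligible $j$ with the least $k_j$, and return a minimizer of $\hat L$ in $\mathcal G_j$.

Almost surely, $M\ge L^*$ for large $n$, and $M\to L^*$. Since each $w_j$ tends to $0$, so does $\max_{j\le n}\min(2w_j,1/j)$. For large $n$, the error $L(P_n)$ is at most $M$ plus this maximum, which proves UC.

If $\mathcal G_j$ contains an optimal program, then eventually $\ell_j+w_j\le L^*+2w_j\le M+2w_j$ and $2w_j\le1/j$. So $j$ is eventually eligible. ■

For $d=\infty$, all programs are instances of countably many templates. Theorems 3.1 and 3.2 therefore prove part 1 of Theorem 2.4.

## 4 Lower Bounds for All Algorithms

### 4.1 The Effect of Division

An *open cone with vertex $w$* is a nonempty open set invariant under the dilations $\theta\mapsto w+t(\theta-w)$, $t>0$. It meets every neighbourhood of $w$, and it has positive Lebesgue density at $w$.

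**Lemma 4.1 (Zoom).** *Let $\Phi$ be regular, and let $T$ be a template with input $v$. There is a template $Q$, with input $(v,w)$ and parameter $\theta$, where $w,\theta\in\mathbb R^p$, that has the following property. For every $w$, any labelling of a finite set $V$ realized by $T$ is realized on $V\times\{w\}$ by $Q_\theta$ for all $\theta$ in an open cone with vertex $w$.*

**Interpretation.** Every small ball of parameters of $Q$ reproduces, on suitable inputs, everything that $T$ can do on a finite set.

**Proof.** Let $T^\sharp$ have $q$ parameters, and put $p=q+1$. Write $w=(s_1,\dots,s_q,z)$ and $\theta=(a_1,\dots,a_q,b)$. Define
$$Q_\theta(v,w)=T^\sharp\big(v;\ (a_1-s_1)\%(b-z),\ \dots,\ (a_q-s_q)\%(b-z)\big).$$
By Lemma 2.5, $T^\sharp_c$ realizes the labelling for all $c$ in a nonempty open set $C$. The set $\{w+t(c,1):c\in C,\ t\ne0\}$ is an open cone with vertex $w$. For $\theta=w+t(c,1)$ we have $Q_\theta(v,w)=T^\sharp_c(v)$. ■

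### 4.2 No Convergence Rate

**Proof of Theorem 2.4, part 2.** Apply Lemma 4.1 to a template $T$ of infinite VC-dimension. Input coordinates not used by $Q$ are set to zero.

We construct finitely supported measures $\sigma_0\le\sigma_1\le\cdots$ on examples, and closed balls $D_1\supseteq D_2\supseteq\cdots$ of parameters, with positive radii. The mass of $\sigma_{j-1}$ will be $1-\epsilon_j$. For every $\theta\in D_j$, the program $Q_\theta$ will classify the atoms of $\sigma_{j-1}$ correctly. Start from $\sigma_0=0$, $\epsilon_1=1$, $n_0=0$ and any ball $D_1$.

At stage $j$, choose $n_j>n_{j-1}$ with $a_{n_j}\le\epsilon_j/16$, and put $\epsilon_{j+1}=\min(\epsilon_j/2,\,1/(2n_j))$. Take $w$ in the interior of $D_j$, and a set $V$ of $2n_j$ points shattered by $T$. For a labelling $y$ of $V\times\{w\}$, let $\pi_y$ be the uniform law on the labelled points, and let
$$\sigma^y=\sigma_{j-1}+(\epsilon_j-\epsilon_{j+1})\pi_y .$$

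Draw $y$ uniformly, and run the algorithm on $n_j$ examples from the normalized measure $\sigma^y$. At least half of the new points are not drawn, and their labels are independent of the output. The expected error under $\pi_y$ is thus at least $1/4$. Fix a labelling $y$ for which it is at least $1/4$, and put $\sigma_j=\sigma^y$. By Lemma 4.1, $y$ is realized throughout some closed ball $D_{j+1}\subseteq D_j$.

The limit $\mu$ of the $\sigma_j$ is a probability. It is solved by $Q_\theta$ for $\theta\in\bigcap_jD_j$. With probability at least $1-n_j\epsilon_{j+1}\ge1/2$, the first $n_j$ examples all come from the component $\sigma_j$ of $\mu$. Hence
$$E\,L(P_{n_j})\ge\tfrac12\cdot\tfrac{\epsilon_j}2\cdot\tfrac14\ge a_{n_j}.\qquad■$$

### 4.3 Unavoidable Bloat

**Definition 4.2 (Trap).** *A family $(Q_\theta)_{\theta\in\mathbb R^p}$ of programs on $\mathbb R^r$ is a* trap *if, for each $w\in\mathbb R^p$, there is a probability $\nu_w$ on $\mathbb R^r$ with the following property. For every $N$, for $\nu_w^N$-almost every $(x_1,\dots,x_N)$, and for every $y\in\{0,1\}^N$, the interior of*
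$$\{\theta:\ \bar Q_\theta(x_i)=y_i\text{ for all }i\le N\}$$
*has positive upper Lebesgue density at $w$.*

Each $\nu_w$ is atomless, since a repeated point cannot receive two labels.

Every regular function set of type III has a template that is a trap. Indeed, take $T$ and $\nu$ from Lemma 2.6(c), take $Q$ from Lemma 4.1, and put $\nu_w=\nu\otimes\delta_w$.

In the next lemma, inputs are pairs $(x',x'')\in\mathbb R^r\times\mathbb R^{d'}$, and $Q$ reads only $x'$. We write $\nu\otimes\rho$ for the problem in which $x'\sim\nu$ is independent of $(x'',y)\sim\rho$.

**Lemma 4.3 (Diagonalization).** *Let $\Phi\supseteq\mathcal B$, let $Q$ be a trap, and consider an algorithm that is consistent on solvable problems. For each $j\ge1$, let $\rho_j$ be a solvable problem on $\mathbb R^{d'}$, and let $\mathcal H_j$ be a measurable set of programs such that*
$$\inf_{P\in\mathcal H_j}L_{\nu\otimes\rho_j}(P)>0\quad\text{for every probability }\nu\text{ on }\mathbb R^r. \tag{2}$$
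*Then, for almost every $\theta$, there are a problem $\mu$ solved by $Q_\theta$ and carried by a countable set, and integers $n_1<n_2<\cdots$, such that*
$$\Pr\nolimits_\mu(P_{n_j}\in\mathcal H_j)\le2^{-j}\quad\text{for all }j .$$

**Interpretation.** We show the algorithm a small region where the target is complicated, and wait until it responds. We then replace that region by a very large finite sample from it. The algorithm cannot yet detect the change, but the short program can now fit the region exactly.

**Proof.** A *state* is a tuple $(\sigma,\epsilon,U,n)$, where

- $\sigma$ is a finitely supported measure on examples, of mass $1-\epsilon$, with $\epsilon>0$;
- $U$ is a nonempty open set of parameters, and $Q_\theta$ classifies all atoms of $\sigma$ correctly for every $\theta\in U$;
- $n$ is an integer.

We build a tree of states, with root $(0,1,\mathbb R^p,0)$.

*Step 1: one child for each $w\in U$.* Let $(\sigma,\epsilon,U,n)$ have depth $j-1$, and put $\delta=2^{-j}/3$. Fix $w\in U$. Put $\pi=\nu_w\otimes\rho_j$ and $\mu^\circ=\sigma+\epsilon\pi$.

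The problem $\mu^\circ$ is solvable. The label of an atom of $\sigma$ is determined by its component $x'$, and these finitely many values of $x'$ have $\nu_w$-measure zero. A program can test for them with iflt, and otherwise run a solution of $\rho_j$.

By (2), the error under $\mu^\circ$ is bounded away from zero on $\mathcal H_j$. Consistency therefore gives an $n'>n$ such that $\Pr_{\mu^\circ}(P_{n'}\in\mathcal H_j)\le\delta$.

Choose $N\ge n'^2/\delta$. Let $S$ be a sample of size $N$ from $\pi$, let $\hat\pi_S$ be its empirical law, and put $\mu_S=\sigma+\epsilon\hat\pi_S$. To draw an example from $\mu_S$, choose one of the two components, and in the second case choose a uniform index in $S$. In $n'$ draws, an index is repeated with probability at most $n'^2/N$. Examples of $S$ with distinct indices are independent with law $\pi$. Averaging over $S$ thus gives
$$E_S\,\Pr\nolimits_{\mu_S}(P_{n'}\in\mathcal H_j)\le\delta+n'^2/N\le2\delta .$$
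So $\Pr_{\mu_S}(P_{n'}\in\mathcal H_j)\le2\delta$ for a set of samples $S$ of positive probability. Fix one whose components $x'$ have the property in Definition 4.2.

Define the child $(\sigma',\epsilon',U',n')$ by
$$\epsilon'=\min(\epsilon/2,\ \delta/n'),\qquad \sigma'=\sigma+(\epsilon-\epsilon')\hat\pi_S ,$$
and by letting $U'$ be the intersection of $U$ with the interior of the set of parameters that classify $S$ correctly. The open set $U'=U'(w)$ has positive upper density at $w$.

Let $\mu$ be any probability with $\mu\ge\sigma'$. Since also $\mu_S\ge\sigma'$, the total variation distance between $\mu$ and $\mu_S$ is at most $\epsilon'$. Hence
$$\Pr\nolimits_\mu(P_{n'}\in\mathcal H_j)\le2\delta+n'\epsilon'\le2^{-j}. \tag{3}$$

*Step 2: countably many children cover almost all of $U$.* The set $O=\bigcup_{w\in U}U'(w)$ is open, and it has positive upper density at every point of $U$. Thus $U\setminus O$ has no density point in $U$, and it is null by Lebesgue's density theorem. By the Lindelöf property, countably many of the sets $U'(w)$ cover $O$. We keep only the corresponding children.

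*Step 3: passage to the limit.* The resulting tree is countable, so the union of its exceptional sets $U\setminus O$ is null. For $\theta$ outside this union, there is an infinite branch $(\sigma_j,\epsilon_j,U_j,n_j)$ with $\theta\in U_j$ for all $j$.

Since $\epsilon_j\to0$, the measures $\sigma_j$ increase to a probability $\mu$ carried by a countable set. The program $Q_\theta$ classifies all its atoms correctly. As $\mu\ge\sigma_j$, inequality (3) holds at every depth. ■

**Proof of Theorem 2.4, part 3.** Let $Q$ be a trap, and put $d'=d-r$. Take $m_j=u(d')-1$ if $u(d')$ is finite, and $m_j=j$ otherwise. Let $\mathcal H_j$ be the set of programs of size at most $m_j$.

By the definition of $u$, there is a solvable problem $\rho_j$ on $\mathbb R^{d'}$ on which all programs of size at most $m_j$ have error at least some $\beta_j>0$. Fixing $x'$ in a program turns variables into constants and preserves its size. So, for $P\in\mathcal H_j$,
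$$L_{\nu\otimes\rho_j}(P)=\int L_{\rho_j}\big(P(x',\cdot)\big)\,d\nu(x')\ge\beta_j ,$$
and (2) holds. By Lemma 4.3 and the Borel-Cantelli lemma, almost surely $|P_{n_j}|>m_j$ for all large $j$. ■

**Remark.** Parts 2 and 3 carry over to symbolic regression with the squared error. Each problem above is a noise-free regression problem, solved by $\mathrm{iflt}(0,Q_\theta,1,0)$. A regression program $P$ yields the classification program $P-1/2$, which has two more nodes and whose error is at most four times the mean squared error of $P$.

## 5 Extensions

### 5.1 Usual Function Sets

Let $\mathrm{rlog}(t)=\log|t|$, with $\mathrm{rlog}(0)=0$. By Theorem A.3, the set $\mathcal B$ extended by any of $\exp$, $\mathrm{rlog}$, $|t|$, $\sqrt{|t|}$, $\tanh$ and $\arctan$ is of type I. Periodic functions change the type.

**Lemma 5.1 (Periodic functions give traps).** *Let $f$ have period $\tau>0$. Suppose that $f>c$ on a nonempty open interval $I_1$, and that $f\le c$ on a nonempty open interval $I_0$. Then*
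$$Q_a(x_1,x_2)=f\big(x_2\%(x_1-a)\big)-c$$
*is a trap.*

**Proof.** Under $\nu_w$, let $x_1=w$ and let $x_2$ be uniform on $[0,1]$. Almost surely, the sampled values $v_1,\dots,v_N$ of $x_2$ are linearly independent over $\mathbb Q$. By the Kronecker-Weyl equidistribution theorem, the open set
$$\Omega=\{\omega>0:\ \omega v_i\in I_{y_i}+\tau\mathbb Z\text{ for all }i\}$$
has an asymptotic density $\kappa>0$. For large $R$, its intersection with $[R,2R]$ has measure at least $\kappa R/2$.

For $\omega\in\Omega$, the parameter $a=w-1/\omega$ realizes the labels. These parameters form an open set, whose part within distance $1/R$ of $w$ has measure at least $\kappa/(8R)$. ■

A trap shatters almost every sample from $\nu_w$, so it is not GC. Hence a function set containing $\mathcal B$ is of type III as soon as it contains $\sin$, $\cos$ or the floor. For the floor, take $f(t)=t-\lfloor t\rfloor$.

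**Corollary 5.2 (Koza's function set).** *Let $3\le d\le\infty$. Consider any UC algorithm that returns trees with real constants over $\{+,-,\times,\%,\sin,\cos,\exp,\mathrm{rlog}\}$. For almost every $a$, there is a problem solved by the six-node tree*
$$\sin\big(x_2\%(x_1-a)\big)$$
*on which the following holds almost surely. If $d<\infty$, then $P_n$ contains all of $x_3,\dots,x_d$ for infinitely many $n$. If $d=\infty$, then $\limsup_n|P_n|=\infty$.*

**Proof.** The algorithm is also an algorithm for the function set enlarged by iflt. Apply Lemmas 5.1 and 4.3. Let $\rho_j$ be the parity of uniform bits placed on the first $\min(j,d-2)$ coordinates of $x''$, the other coordinates being zero. Let $\mathcal H_j$ consist of the programs that omit one of these bits. The infimum in (2) is $1/2$. Conclude by the Borel-Cantelli lemma. ■

Removing the periodic primitives removes the obstruction. So does removing division, or restricting the constants.

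**Proposition 5.3 (Role of division and of real constants).** *For every $d\le\infty$, a UC and bloat-free algorithm exists in each of the following cases:*

1. *the function set is $\{+,-,\times,\mathrm{iflt},\sin,\cos,\exp,\lfloor\cdot\rfloor\}$;*
2. *the function set contains $\mathcal B$, and all constants are required to be rational.*

**Proof.** Both cases follow from Theorem 3.2. In case 2, use the singletons.

In case 1, use the templates with parameters restricted to bounded cubes. On a bounded cube of inputs, all intermediate values of such a template are bounded. Its restriction to that cube therefore has finite VC-dimension, by Theorem A.3. The inputs outside the cube contribute at most twice their probability to $\limsup_n\sup|\hat L-L|$. Letting the input cube grow shows that the class is GC. ■

The order of the bound $d-r$ cannot be improved for all function sets of type III.

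**Proposition 5.4 (Sharpness).** *For $\Phi=\mathcal B\cup\{\lfloor\cdot\rfloor\}$ and $d<\infty$, there is a UC algorithm whose outputs always have size $O(d)$.*

**Proof.** For a positive integer $M$, the function
$$i(x)=\sum_{l=1}^d(2M^2)^{l-1}\lfloor Mx_l+M^2\rfloor$$
numbers the cells of side $1/M$ in $[-M,M)^d$. By Gödel's $\beta$-function lemma, any binary table on these cells has the form
$$\alpha\bmod\big(1+\beta(1+i(x))\big)$$
for some integers $\alpha\ge0$ and $\beta\ge1$. These are countably many programs of size $O(d)$, and they approach $L^*$ on every problem. Apply Theorem 3.2 to the singletons. ■

Fixed-size formulas of this kind are studied by Yarotsky [18, 19]. We do not decide whether $u(d)$ is finite for sine-based function sets. Whenever $u(d')=\infty$ for a regular set of type III, Theorem 2.4 gives unbounded bloat in the fixed dimension $d'+r$.

### 5.2 Programs without a Time Bound

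For programs with unbounded running time, Theorem 4.7 of [1] rules out convergence rates. Lemma 4.3 shows that bloat cannot be avoided either.

**Corollary 5.5 (Loops).** *Consider always-halting programs over the instruction set of [1, Definition 2.1], with real constants and no bound on running time. There is a fixed code with one parameter $a$ such that the following holds for every finite $d\ge3$ and every UC algorithm. For almost every $a$, this code solves a problem on which, almost surely, the algorithm infinitely often returns programs with at least $(d-2)/2$ lines.*

**Proof.** The code outputs $0$ if $x_1=a$. Otherwise it sets $t=x_2/(x_1-a)$ and adds or subtracts $1$ until $t\in[0,1)$. It then outputs $1$ if $t>1/2$, and $0$ otherwise. It always halts, and the proof of Lemma 5.1 shows that it is a trap.

The proof of Lemma 4.3 only requires the language to branch on comparisons with constants, so it applies here. As in Corollary 5.2, the returned programs infinitely often read all of $x_3,\dots,x_d$. Each instruction reads at most two variables. ■

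### 5.3 A Function Set of Type II

**Proposition 5.6 (Type II occurs).** *Let $A\subseteq\mathbb Z$ be a set whose indicator contains every finite binary word. Put $\psi(t)=1$ if $t>0$ and $\lfloor\log_2t\rfloor\in A$, and $\psi(t)=0$ otherwise. Then $\mathcal B\cup\{\psi\}$ is regular and of type II.*

**Interpretation.** With this function set bloat can be avoided, although no convergence rate exists.

**Proof.** The function $\psi$ is right-continuous outside $0$. The template $\psi(\theta\times x)$ shatters $\{1,2,\dots,2^{N-1}\}$ for every $N$, so the type is not I.

We show that any sequence of instances of a template has a subsequence whose classifiers converge at every input. An independent sequence has no such subsequence, so Lemma 2.6 then excludes type III.

*Polynomials.* Let $(g_n)$ be a sequence in a finite-dimensional space of real functions. We claim that, along a subsequence, there are finitely many positive sequences $(\kappa^i_n)$ such that, at each $x$, either $g_n(x)=0$ for all $n$, or $g_n(x)/\kappa^i_n$ has a finite nonzero limit for some $i$.

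We use induction on the dimension. If $g_n=0$ infinitely often, keep those terms. Otherwise take $\kappa^1_n=\|g_n\|$, and extract a limit $g\ne0$ of $g_n/\kappa_n^1$. This settles the points where $g\ne0$. The restriction of the space to $\{g=0\}$ has smaller dimension, which completes the induction.

*Trees.* Call a sequence of functions $(f_n)$ *eventually rational* if there is a finite list of sequences of pairs of polynomials $(g_n,h_n)$, of bounded degree, with the following property. At each $x$, one member of the list satisfies $h_n(x)\ne0$ and $f_n(x)=g_n(x)/h_n(x)$ for all large $n$.

By the claim, such a sequence has a subsequence whose sign stabilizes at every $x$. Leaves give eventually rational sequences. It follows that, after extraction, the primitives of $\mathcal B$ preserve the property.

It remains to treat $\psi(f_n)$. Apply the claim to all the numerators and denominators in the list. We obtain finitely many integer sequences $(k_n)$ such that, wherever $f_n(x)$ is eventually positive, $f_n(x)/2^{k_n}$ eventually stays between two positive constants for one of them.

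By a diagonal extraction, we may assume two things for each of these sequences and each $l\in\mathbb Z$. First, $1_A(k_n+l)$ stabilizes. Second, the sign of the eventually rational sequence $f_n-2^{k_n+l}$ stabilizes at every $x$. At a point as above, $\lfloor\log_2f_n(x)\rfloor-k_n$ is then eventually constant, and hence so is $\psi(f_n(x))$. At the other points, $\psi(f_n(x))$ is eventually $0$.

So $(\psi(f_n))$ is eventually rational. Induction on the tree, followed by a last extraction at the root, finishes the proof. ■

## 6 Conclusion

For regular function sets with real constants, the possibility of controlling bloat in all dimensions is decided by uniform convergence on single tree shapes. When uniform convergence holds, parsimony pressure is enough. When it fails, every consistent algorithm bloats in high dimension. This is the case for arithmetic and division combined with the sine, with the floor, or with unbounded loops.

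The results have limits. As in [1], the positive ones assume exact optimization of the fitness. The negative ones count a real constant as one node, and they concern a subsequence of sample sizes. They also use discrete distributions chosen against the algorithm. We have not classified function sets in a fixed small dimension, or under the assumption that the inputs have a density.

## A Elements of Statistical Learning Theory

All our classes are Borel-parametrized. The suprema below are therefore universally measurable, and empirical minimizers can be selected in a universally measurable way [10, Theorem 18.1]. Measurability of algorithms is meant in this sense.

**Theorem A.1 (Rademacher bounds).** *Let $\xi_1,\dots,\xi_n$ be independent uniform signs, and put*
$$w_n(\mathcal G)=2\,E_\xi\sup_{P\in\mathcal G}\Big|\frac1n\sum_{i=1}^n\xi_i\,1_{\bar P(x_i)\ne y_i}\Big|+3\sqrt{\frac{\log(2n^3)}{2n}} .$$
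*Then $\sup_{\mathcal G}|\hat L-L|\le w_n(\mathcal G)$ with probability at least $1-n^{-3}$. If $\mathcal G$ is GC, then $w_n(\mathcal G)\to0$ almost surely. If $\mathcal G$ has finite VC-dimension, then $w_n(\mathcal G)=O(\sqrt{\log n/n})$ uniformly over samples.*

**Proof.** These are the usual consequences of the symmetrization inequalities, McDiarmid's inequality and Sauer's lemma. See [2, 5, 12]. ■

For a probability $\nu$, an *$\epsilon$-bracket* is a set $[f^-,f^+]=\{f:f^-\le f\le f^+\text{ pointwise}\}$, where $f^\pm$ are measurable and $\int(f^+-f^-)\,d\nu\le\epsilon$.

**Theorem A.2 (van Handel).** *Let $\mathcal C$ be a countable family of Borel classifiers on $\mathbb R^r$ that contains no independent sequence. For every probability $\nu$ and every $\epsilon>0$, finitely many $\epsilon$-brackets cover $\mathcal C$.*

**Proof.** This is the implication 4 ⇒ 2 of [9, Theorem 1.3], where independent sequences are called Boolean $\sigma$-independent. ■

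**Theorem A.3 (Definable families).** *A family of sets defined by one first-order formula, with varying parameters, in the real field with the exponential and restricted analytic functions has finite VC-dimension.*

**Proof.** The structure is o-minimal [7], and definable families in o-minimal structures have finite VC-dimension [14]. ■
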